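\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\X{\mathbf X}
\def\Y{\mathbf Y}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\os{\bar\sigma}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\dd{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator*{\mini}{minimize}

\begin{document}

\begin{center}
{\Large\bf Stabilized SQP from Arbitrary Initial Multipliers:\\[3pt]
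The Optimal Superlinear Rate under\\[3pt] Second-Order Sufficiency Alone}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
The convergence theory of stabilized sequential quadratic programming (SQP) needs a dual starting point close to a suitable Lagrange multiplier, together with a Lipschitzian error bound for the optimality system. We remove both requirements. For composite problems in Hilbert spaces with an arbitrary closed convex modeling function, we give a stabilized SQP method that solves one subproblem per iteration and whose primal error after $k$ iterations is at most a multiple of $(\Gamma/k)^{k/4}$. It suffices that \emph{some} multiplier satisfy the second-order sufficient condition. The initial multiplier is arbitrary and may be critical, no constraint qualification is used, and $\Gamma$ does not depend on the dimension. We prove that this rate is optimal, up to the value of $\Gamma$, in a broad class of methods that linearize the constraints. We also prove that no method of this class is superlinearly convergent under quadratic growth alone. The results cover nonlinear semidefinite programs and semilinear elliptic control problems with pointwise state constraints and nonunique measure multipliers.\par}

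\section{Introduction}

This paper determines how fast sequential quadratic programming (SQP) can converge on degenerate instances of the composite problem
\begin{equation}\label{comp}
\mini_{x\in\Theta}\;\psi(x):=\ph(x)+g(\Phi(x)).
\end{equation}
Here $\X$ and $\Y$ are real Hilbert spaces, $\Theta\subset\X$ is closed and convex, $\ph:\X\to\R$ and $\Phi:\X\to\Y$ have locally Lipschitz second derivatives, and $g:\Y\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex. Nonlinear programs (NLPs), problems with a convex piecewise linear-quadratic (CPLQ) function $g$, nonlinear semidefinite programs and state-constrained control problems all have this form.

Let $L(x,y):=\ph(x)+\la y,\Phi(x)\ra$. At an iterate $(x^k,y^k)$, write
\[
H_k:=\nabla^2_{xx}L(x^k,y^k),\qquad \Phi_k(x):=\Phi(x^k)+\nabla\Phi(x^k)(x-x^k).
\]
In the formulation of Hang and Sarabi \cite{HS26}, the stabilized SQP (sSQP) method with parameter $\sigma_k>0$ takes for $x^{k+1}$ a minimizer of
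\begin{equation}\label{Qk}
Q_k(x):=\la\nabla\ph(x^k),x-x^k\ra+\tfrac12\la H_k(x-x^k),x-x^k\ra+(e_{\sigma_k}g)\big(\Phi_k(x)+\sigma_ky^k\big),
\end{equation}
where $e_\sigma g$ is the Moreau envelope of $g$. The next multiplier is
\begin{equation}\label{qk}
q^k:=\nabla(e_{\sigma_k}g)\big(\Phi_k(x^{k+1})+\sigma_ky^k\big).
\end{equation}

The method goes back to Wright \cite{W98} and Hager \cite{H99}. Fern\'andez and Solodov \cite{FS10} proved its superlinear convergence for NLPs under the second-order sufficient condition (SOSC), with no constraint qualification. Izmailov and Solodov \cite{IS12} weakened the SOSC to noncriticality of the multiplier when all constraints are equalities. Hang and Sarabi \cite{HS26} extended the first result to CPLQ functions and the second to polyhedral functions under a relative interior condition. They asked how to proceed without polyhedral structure. Wu, Wang and Hu \cite{WWH26} obtained primal Q-quadratic convergence for NLPs by correcting the multiplier. Yamakawa treated semidefinite programs \cite{Y22} and Banach spaces \cite{Y25} under the strict Robinson constraint qualification, which makes the multiplier unique. Uihlein and Wollner \cite{UW23} proved quadratic convergence in Hilbert spaces under further structural assumptions.

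These theorems share two limitations. First, they rest on a Lipschitzian error bound for the optimality system. The SOSC yields such a bound for finite-dimensional polyhedral problems, but not in general. Second, $y^0$ must be close to a multiplier that satisfies the SOSC or is at least noncritical. Globalized methods such as \cite{GKR17} make a corresponding assumption about the multipliers that the algorithm approaches. Yet the dual iterates of Newton-type methods, stabilized or not, are often attracted to critical multipliers, and convergence is then slow \cite{IS11,IU15}. The choice of $\sigma_k$ cannot prevent this.

\begin{Example}\label{ex:crit}
Let $\ph(x)=\Phi(x)=x^2/2$ on $\R$ and $g=\delta_{\{0\}}$. Every $y>-1$ is a multiplier satisfying the SOSC at the solution $0$. If $y^k=-1$ and $x^k\ne0$, then $Q_k(x)=\Phi_k(x)^2/(2\sigma_k)$ up to a constant. Hence $x^{k+1}=x^k/2$ and $q^k=-1$. From $y^0=-1$, the sSQP method thus converges only linearly, whatever the parameters $\sigma_k$.
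\end{Example}

We remove both limitations by three changes to the method. A quartic term is added to \eqref{Qk}. The multiplier takes a normalized step, of length $O(k^{-1/2})$, along the \emph{nonlinear} constraint residual at the new point. The parameter $\sigma_{k+1}$ is computed from that residual and the \emph{square} of the primal step. No active set or rank is identified. Our contributions are as follows.

\begin{enumerate}
\item If some multiplier $\oy$ satisfies the SOSC at $\ox$, then from any $y^0$ and any $x^0$ near $\ox$, the method with suitable parameters satisfies
\[
\|x^k-\ox\|\le\sqrt{\sigma_0}\,(\Gamma/k)^{k/4}\qquad(k\ge\Gamma).
\]
The constant $\Gamma$ is explicit. It involves no error bound constant and no dimension. Nonisolated solutions are also allowed (Theorems~\ref{thm:main} and~\ref{thm:local}).
\item In a class of methods that contains SQP, sSQP with any parameter rule, and our method, none can guarantee a relative error below $\frac12(32k)^{-k/4}$ (Theorem~\ref{thm:lower}). The worst-case number of subproblems needed for accuracy $\varepsilon$ is therefore
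\[
(4+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.
\]
\item If the SOSC at a single multiplier is replaced by quadratic growth of an exact penalty function, no method of this class can guarantee more than linear convergence (Theorem~\ref{thm:qg}).
\end{enumerate}

Two qualifications should be stated at once. Like an exact penalty parameter, one parameter of the method must exceed a threshold that grows with $\|y^0-\oy\|$, and the admissible primal neighborhood shrinks polynomially with it. Also, under the general SOSC the subproblem may be nonconvex, and we need an approximate global minimizer of it. A variant has only convex subproblems. It applies when the Lagrangian is convex in $x$ at the unknown multiplier $\oy$, which can always be arranged for equality constraints.

Several ingredients have classical sources. Measuring progress by the distance to a fixed multiplier comes from Rockafellar's analysis of the method of multipliers \cite{R76}, whose link to sSQP is used in \cite{H99,HS26}. Charging each slow iteration to a decrease of this distance resembles the perceptron argument \cite{N62}. Higher-order regularization and its hidden convexity follow \cite{NP06}. Rates of the form $(\Gamma/k)^{ck}$ are derived from summability estimates in the analysis of quasi-Newton methods \cite{RN22}. The lower bounds adapt the chain constructions of \cite{NY83,N04}.

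Section~\ref{sec:pre} relates the SOSC to the growth condition that we use. Section~\ref{sec:sub} states the method and estimates one iteration. Section~\ref{sec:conv} proves convergence and gives applications, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\B_r(x)$ for a closed ball, $\delta_C$ for an indicator function, $T_\Theta$ and $N_\Theta$ for the tangent and normal cones of convex analysis, and $\rightharpoonup$ for weak convergence. The Moreau envelope is
\[
(e_\sigma g)(w):=\min_{z\in\Y}\big\{g(z)+\tfrac1{2\sigma}\|w-z\|^2\big\}.
\]
The minimum is attained at $z=\prox_{\sigma g}(w)$, and $\nabla(e_\sigma g)(w)=(w-z)/\sigma\in\partial g(z)$. A pair $(\ox,\oy)\in\Theta\times\Y$ is a \emph{KKT pair}, and $\oy$ is a multiplier, if
\[
-\nabla_xL(\ox,\oy)\in N_\Theta(\ox),\qquad \oy\in\partial g(\oz),\quad\text{where }\oz:=\Phi(\ox).
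\]
We also use the Lagrangian of the constraint $\Phi(x)=z$,
\[
\ell(x,z,y):=\ph(x)+g(z)+\la y,\Phi(x)-z\ra .
\]

\subsection{Second-Order Sufficiency and Growth}

For $\oy\in\partial g(\oz)$, define the second subderivative
\[
\dd^2g(\oz,\oy)(v):=\inf\Big\{\liminf_{j\to\infty}\frac{g(\oz+t_jv^j)-g(\oz)-t_j\la\oy,v^j\ra}{t_j^2/2}\;\Big|\;t_j\searrow0,\ v^j\rightharpoonup v\Big\}.
\]
A continuous quadratic form $q$ on $\X$ is a \emph{Legendre form} if it is sequentially weakly lower semicontinuous and if $u^j\rightharpoonup u$ and $q(u^j)\to q(u)$ imply $u^j\to u$; see \cite{BS00}. In finite dimensions every quadratic form has this property.

\begin{Definition}\label{def:sosc}
Let $(\ox,\oy)$ be a KKT pair and $\bar H:=\nabla^2_{xx}L(\ox,\oy)$. The SOSC holds at $(\ox,\oy)$ if $u\mapsto\la\bar Hu,u\ra$ is a Legendre form and
\[
\la\bar Hu,u\ra+\dd^2g(\oz,\oy)\big(\nabla\Phi(\ox)u\big)>0
\]
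for every nonzero $u\in T_\Theta(\ox)$ with $\la\nabla_xL(\ox,\oy),u\ra=0$.
\end{Definition}

For $\Theta=\R^n$ and CPLQ functions this is the SOSC of \cite{HS26}. It enters our analysis only through the following consequence. Results of this kind are well known \cite{R74,HS23}, and we include the proof for completeness.

\begin{Proposition}\label{prop:growth}
If the SOSC holds at $(\ox,\oy)$, then there are $c,\rho,\epsilon>0$ such that
\[
\ell(x,z,\oy)+\rho\|\Phi(x)-z\|^2\ge\psi(\ox)+c\|x-\ox\|^2\quad\text{for all }x\in\Theta\cap\B_\epsilon(\ox),\ z\in\Y.
\]
\end{Proposition}

\begin{proof}
Put $G(z):=g(z)-g(\oz)-\la\oy,z-\oz\ra\ge0$. Then
\begin{equation}\label{split}
\ell(x,z,\oy)-\psi(\ox)=L(x,\oy)-L(\ox,\oy)+G(z).
\end{equation}
Suppose that the inequality fails at $(x^j,z^j)$ for $c=\epsilon=1/j$ and $\rho=j$. By \eqref{split}, $t_j:=\|x^j-\ox\|>0$. Along a subsequence, $u^j:=(x^j-\ox)/t_j\rightharpoonup u\in T_\Theta(\ox)$. Taylor expansion gives
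\begin{equation}\label{blow}
\frac{\la\nabla_xL(\ox,\oy),u^j\ra}{t_j}+\frac12\la\bar Hu^j,u^j\ra+\frac{G(z^j)}{t_j^2}+j\,\frac{\|\Phi(x^j)-z^j\|^2}{t_j^2}\le o(1).
\end{equation}
The second term is bounded and the other three are nonnegative. Thus $\la\nabla_xL(\ox,\oy),u\ra=0$ and $\Phi(x^j)-z^j=o(t_j)$. The latter implies $(z^j-\oz)/t_j\rightharpoonup\nabla\Phi(\ox)u$. Taking lower limits in \eqref{blow}, we get
\[
\la\bar Hu,u\ra+\dd^2g(\oz,\oy)(\nabla\Phi(\ox)u)\le0,
\]
so $u=0$. Now \eqref{blow} and weak lower semicontinuity give $\la\bar Hu^j,u^j\ra\to0$. The Legendre property yields $u^j\to0$, which contradicts $\|u^j\|=1$.
\end{proof}

\subsection{Standing Assumptions}

The method works on a closed convex set $\Omega\subset\Theta$. In the local theory, $\Omega$ is the intersection of $\Theta$ with a ball around $x^0$. Given an initial multiplier $y^0$, we make two assumptions.

\begin{itemize}
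\item[(A1)] There are a nonempty closed set $S\subset\Omega$ on which $\psi$ equals a finite constant $\psi^*$, a vector $\oy\in\Y$, and constants $c\in(0,1]$ and $\rho\ge0$ such that
\[
\ell(x,z,\oy)+\rho\|\Phi(x)-z\|^2\ge\psi^*+c\,\dist(x,S)^2\quad\text{for all }x\in\Omega,\ z\in\Y.
\]
\item[(A2)] We have $\|\nabla^2\Phi(x)\|\le2$ on $\Omega$. There are constants $\Delta\ge\|y^0-\oy\|+1$ and $N\ge0$ such that $\nabla^2_{xx}L(\cdot,y)$ is Lipschitz on $\Omega$ with constant $6N$ whenever $\|y-\oy\|\le\Delta$.
\end{itemize}

The bound $2$ is a normalization. Any finite bound reduces to it after multiplying the norm of $\X$ by a constant. Taking $z=\Phi(x)$ in (A1) shows that $S$ is the set of minimizers of $\psi$ over $\Omega$. Neither assumption involves compactness or the range of $\nabla\Phi$.

\section{Estimates for the Subproblems}\label{sec:sub}

\begin{Algorithm}[sSQP with normalized multiplier steps]\label{alg}
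Choose $x^0\in\Omega$, $y^0\in\Y$, $K\ge1$, $\sigma_0>0$ and $\os\in[\sigma_0,\infty]$. Put $h_k:=(k+K)^{-1/2}$. For $k=0,1,\dots$:
\begin{enumerate}
\item Find $x^{k+1}\in\Omega$ that solves
\begin{equation}\label{sub}
\mini_{x\in\Omega}\;Q_k(x)+\sigma_k^{-1}\|x-x^k\|^4
\end{equation}
to within $\sigma_kh_k^4$ in objective value.
\item Set $z^k:=\prox_{\sigma_kg}\big(\Phi_k(x^{k+1})+\sigma_ky^k\big)$ and
\[
p^k:=\Phi(x^{k+1})-z^k,\qquad \tau_k:=\|x^{k+1}-x^k\|^2 .
\]
\item Set $r_k:=(\|p^k\|+\tau_k)/\sigma_k$ and $R_k:=r_k+h_k$, and update
\begin{equation}\label{upd}
y^{k+1}:=y^k+\frac{h_k}{16R_k}\,\frac{p^k}{\sigma_k},\qquad \sigma_{k+1}:=\min\{\os,\;KR_k\sigma_k\}.
\end{equation}
\end{enumerate}
\end{Algorithm}

The Moreau envelope is finite and has a continuous affine minorant. Hence the objective in \eqref{sub} is finite and bounded below, and Step~1 can always be carried out. Note that $\|y^{k+1}-y^k\|\le h_k/16$.

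We measure the primal errors before and after a step on the scale $\sigma_k$, by
\[
a_k:=\frac{\dist(x^k,S)^2}{\sigma_k},\qquad b_k:=\frac{\dist(x^{k+1},S)^2}{\sigma_k}.
\]
The important feature of the next estimate is that its main error term is quadratic in $a_k$ and carries no factor $\|y^k-\oy\|$.

\begin{Proposition}\label{prop:step}
Let {\rm(A1)} and {\rm(A2)} hold. If $\|y^k-\oy\|\le\Delta$ and $8\rho\sigma_k\le1$, then
\begin{equation}\label{step}
\frac{\la y^k-\oy,p^k\ra}{\sigma_k}+c\,b_k+\frac{r_k^2}{16}\le2a_k^2+4N^4\sigma_k^2+h_k^4.
\end{equation}
\end{Proposition}

\begin{proof}
Write $\sigma=\sigma_k$, and let $L_k$ be the second-order Taylor polynomial of $L(\cdot,y^k)$ at $x^k$. Define
\[
m(x,z):=L_k(x)+g(z)-\la y^k,z\ra+\frac{\|\Phi_k(x)-z\|^2}{2\sigma}+\frac{\|x-x^k\|^4}{\sigma}.
\]
Completing the square shows that $\min_zm(x,z)$ is the objective of \eqref{sub} plus the constant $\ph(x^k)-\sigma\|y^k\|^2/2$. For $x=x^{k+1}$, the minimum is attained at $z^k$. Therefore
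\begin{equation}\label{opt}
m(x^{k+1},z^k)\le\inf_{\Omega\times\Y}m+\sigma h_k^4.
\end{equation}
For $x\in\Omega$ and $d:=\|x-x^k\|$, assumption (A2) and Young's inequality give
\begin{equation}\label{taylor}
\|\Phi(x)-\Phi_k(x)\|\le d^2,\qquad |L(x,y^k)-L_k(x)|\le Nd^3\le\frac{3d^4}{8\sigma}+2N^4\sigma^3.
\end{equation}

For $x\in S$ and $z=\Phi(x)$, we have $L(x,y^k)+g(z)-\la y^k,z\ra=\psi^*$. Using \eqref{taylor} and $\frac38+\frac12+1\le2$, and then taking the infimum over $S$, we obtain
\begin{equation}\label{upper}
\inf_{\Omega\times\Y}m\le\psi^*+2\sigma a_k^2+2N^4\sigma^3.
\end{equation}

By \eqref{taylor}, the vector $\Phi_k(x^{k+1})-z^k$ is within $\tau_k$ of $p^k$. Its squared norm is thus at least $\frac12\|p^k\|^2-\tau_k^2$. Using \eqref{taylor} again and $1-\frac12-\frac38=\frac18$, we get
\begin{equation}\label{lower}
m(x^{k+1},z^k)\ge\ell(x^{k+1},z^k,\oy)+\la y^k-\oy,p^k\ra+\frac{\|p^k\|^2}{4\sigma}+\frac{\tau_k^2}{8\sigma}-2N^4\sigma^3.
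\end{equation}
By (A1) and $8\rho\sigma\le1$, the first term on the right is at least $\psi^*+c\sigma b_k-\|p^k\|^2/(8\sigma)$. Moreover, $(\|p^k\|^2+\tau_k^2)/(8\sigma)\ge\sigma r_k^2/16$. Combining these facts with \eqref{opt} and \eqref{upper} and dividing by $\sigma$ proves \eqref{step}.
\end{proof}

When $y^k$ is far from $\oy$, the operator $H_k$ can be indefinite even if $L(\cdot,\oy)$ is strongly convex. In that situation one can convexify the subproblem, provided that the discarded negative curvature is passed to the multiplier update. We use the following assumption.

\begin{itemize}
\item[(A3)] Assumption (A1) holds with $\rho=0$, and $\nabla^2_{xx}L(x,\oy)\succeq\mu I$ on $\Omega$ for some $\mu\ge0$. If $\dim\X=\infty$, then $\mu>0$.
\end{itemize}

\begin{Algorithm}[convex subproblems]\label{alg2}
Replace Steps 1 and 2 of Algorithm~\ref{alg} as follows.
\begin{enumerate}
\item Let $\lambda_k:=\min\{0,\inf_{\|v\|=1}\la H_kv,v\ra\}$. If $\lambda_k<0$, choose a unit vector $v^k$ with $\la H_kv^k,v^k\ra\le\lambda_k+\mu$. Otherwise put $v^k:=0$. Find a feasible pair $(x^{k+1},\tau_k)$ that solves
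\begin{equation}\label{sub2}
\mini_{x\in\Omega,\ \tau\ge\|x-x^k\|^2}\;Q_k(x)+\frac{\lambda_k}2\big(\tau-\|x-x^k\|^2\big)+\frac{\tau^2}{\sigma_k}
\end{equation}
to within $\sigma_kh_k^4$ in objective value.
\item Define $z^k$ as before. With $s_k:=\tau_k-\|x^{k+1}-x^k\|^2$, set
\[
p^k:=\Phi(x^{k+1})-z^k+\tfrac12s_k\nabla^2\Phi(x^k)[v^k,v^k].
\]
\end{enumerate}
\end{Algorithm}

Problem \eqref{sub2} is convex because $H_k-\lambda_kI\succeq0$.

\begin{Proposition}\label{prop:step2}
Let {\rm(A2)} and {\rm(A3)} hold. If $\|y^k-\oy\|\le\Delta$, then Algorithm~{\rm\ref{alg2}} satisfies \eqref{step}.
\end{Proposition}

\begin{proof}
Add to the objective of \eqref{sub2} the constant $\ph(x^k)-\sigma\|y^k\|^2/2$, where $\sigma=\sigma_k$. The choice $\tau=\|x-x^k\|^2$ recovers \eqref{sub}, so the infimum obeys the bound \eqref{upper}. The value at $(x^{k+1},\tau_k)$ is
\begin{equation}\label{val}
L_k(x^{k+1})+g(z^k)-\la y^k,z^k\ra+\frac{\lambda_ks_k}2+\frac{\|\Phi_k(x^{k+1})-z^k\|^2}{2\sigma}+\frac{\tau_k^2}\sigma .
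\end{equation}
If $\lambda_k<0$, then (A3) gives
\[
\lambda_k\ge\la H_kv^k,v^k\ra-\la\nabla^2_{xx}L(x^k,\oy)v^k,v^k\ra=\big\la y^k-\oy,\nabla^2\Phi(x^k)[v^k,v^k]\big\ra.
\]
This is also true if $\lambda_k=0$. Consequently,
\[
\ell(x^{k+1},z^k,y^k)+\tfrac12\lambda_ks_k\ge\ell(x^{k+1},z^k,\oy)+\la y^k-\oy,p^k\ra.
\]
By (A2), the vector $\Phi_k(x^{k+1})-z^k$ is within $\|x^{k+1}-x^k\|^2+s_k=\tau_k$ of $p^k$. Together with \eqref{taylor}, this shows that \eqref{val} is at least the right-hand side of \eqref{lower}. Since $\rho=0$, we have $\ell(x^{k+1},z^k,\oy)\ge\psi^*+c\sigma b_k$, and \eqref{step} follows as before.
\end{proof}

\section{Convergence Results}\label{sec:conv}

We now prove the main estimate. In its statement $0\cdot\infty=0$, so that $\os=\infty$ is allowed when $\rho=N=0$. No attempt has been made to optimize the numerical constants.

\begin{Theorem}\label{thm:main}
Let {\rm(A1)} and {\rm(A2)} hold, let $K\ge2^{12}\Delta/c^2$, and put
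\[
\alpha:=2^{-10}c,\qquad\Gamma:=2^{20}K^2\Delta^4.
\]
Assume that
\begin{equation}\label{par}
8\rho\os\le1,\qquad4\Gamma N^2\os\le1,\qquad\dist(x^0,S)^2\le\alpha\sigma_0,\qquad\sup_{x\in\Omega}\dist(x,S)^2\le\alpha\os.
\end{equation}
Then every sequence generated by Algorithm~{\rm\ref{alg}} has the following properties.
\begin{enumerate}
\item[\rm(a)] $\|y^k-\oy\|\le\Delta$ and $\dist(x^k,S)^2\le\alpha\sigma_k$ for all $k$.
\item[\rm(b)] $\sigma_k\le\sigma_0(\Gamma/k)^{k/2}$ for all $k\ge K$.
\item[\rm(c)] The sequence $\{x^k\}$ converges in norm to some $x^\infty\in S$, and
\[
\|x^k-x^\infty\|\le\sqrt{\sigma_0}\,(\Gamma/k)^{k/4}\quad\text{for all }k\ge\Gamma.
\]
\end{enumerate}
Under {\rm(A3)}, the same is true of Algorithm~{\rm\ref{alg2}}.
\end{Theorem}

\begin{proof}
We use only \eqref{upd}, \eqref{step}, and the relations
\begin{equation}\label{basic}
\|p^k\|\le\sigma_kr_k,\qquad\|x^{k+1}-x^k\|^2\le\sigma_kr_k,
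\end{equation}
which hold for both algorithms. Note that $\sigma_k\le\os$ and $h_k\le K^{-1/2}\le c/64$. Put
\[
\eta_k:=\frac{h_k}{16R_k},\qquad V_k:=\|y^k-\oy\|^2+\tfrac12h_ka_k.
\]
We prove by induction that
\begin{equation}\label{ind}
a_k\le\alpha,\qquad V_k+\frac1{32}\sum_{j<k}\eta_jr_j^2\le V_0+\frac14\sum_{j<k}h_j^4.
\end{equation}
For $k=0$ this follows from \eqref{par}. Assume that it holds for some $k$.

\smallskip
\emph{Step 1: consequences of \eqref{ind}.}
The right-hand side of the second inequality is at most $\|y^0-\oy\|^2+1\le\Delta^2$. Hence
\[
\|y^k-\oy\|\le\Delta,\qquad\sum_{j<k}h_j\frac{r_j^2}{R_j}\le512\Delta^2.
\]
Since $r_j^2\ge(r_j-h_j)R_j$, we have $R_j\le r_j^2/R_j+2h_j$. If $k\ge K$, then $1/h_j\le\sqrt{2k}$ for $j<k$, and so
\[
\sum_{j<k}R_j\le512\Delta^2\sqrt{2k}+4\sqrt k\le2^{10}\Delta^2\sqrt k.
\]
By \eqref{upd} and the arithmetic-geometric mean inequality,
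\begin{equation}\label{rate}
\sigma_k\le\sigma_0\prod_{j<k}KR_j\le\sigma_0\Big(\frac Kk\sum_{j<k}R_j\Big)^k\le\sigma_0\Big(\frac\Gamma k\Big)^{k/2}\qquad\text{if }k\ge K.
\end{equation}

We next check that $2N^2\sigma_k\le h_k^2$. If $k\le\Gamma$, then $2N^2\sigma_k\le1/(2\Gamma)\le1/(k+K)$ by \eqref{par}. If $k>\Gamma$, then \eqref{rate} gives $\sigma_k\le\sigma_0\Gamma/k$, and so $2N^2\sigma_k\le1/(2k)\le1/(k+K)$.

Thus \eqref{step} applies, and its right-hand side is at most $2a_k^2+2h_k^4$. The triangle inequality and \eqref{basic} give $a_k\le2r_k+2b_k$. Therefore $2a_k^2\le4a_kr_k+4\alpha b_k$. Since $4\alpha\le c/2$, we arrive at
\begin{equation}\label{step2}
\frac{\la y^k-\oy,p^k\ra}{\sigma_k}+\frac c2\,b_k+\frac{r_k^2}{16}\le4a_kr_k+2h_k^4.
\end{equation}

\smallskip
\emph{Step 2: the new primal error.} We claim that
\begin{equation}\label{claim}
a_{k+1}\le\alpha,\qquad8R_ka_{k+1}\le c\,b_k+\frac{r_k^2}{32}.
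\end{equation}
Suppose first that $\sigma_{k+1}=KR_k\sigma_k$, so that $b_k=KR_ka_{k+1}$. The second inequality follows from $cK\ge8$. By \eqref{step2} and \eqref{basic},
\[
\frac c2\,b_k\le(\Delta+4\alpha)r_k+2h_k^4\le2\Delta R_k.
\]
Hence $a_{k+1}\le4\Delta/(cK)\le\alpha$.

Otherwise $\sigma_{k+1}=\os\ge\sigma_k$. Then $a_{k+1}\le\alpha$ by the last condition in \eqref{par}, and $a_{k+1}\le b_k$. Using $512\alpha=c/2$ and $8h_k\le c/2$, we find
\[
8R_ka_{k+1}=8r_ka_{k+1}+8h_ka_{k+1}\le\frac{r_k^2}{32}+512a_{k+1}^2+8h_ka_{k+1}\le\frac{r_k^2}{32}+c\,b_k.
\]
This proves \eqref{claim}.

\smallskip
\emph{Step 3: the new multiplier.}
We have $y^{k+1}=y^k+\eta_kp^k/\sigma_k$, where $\eta_k\le1/16$ and $\eta_kr_k\le h_k/16$. Expanding the square and using \eqref{step2} gives
\begin{align*}
\|y^{k+1}-\oy\|^2&\le\|y^k-\oy\|^2+2\eta_k\Big(4a_kr_k+2h_k^4-\frac c2\,b_k-\frac{r_k^2}{16}\Big)+\eta_k^2r_k^2\\
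&\le V_k+\frac{h_k^4}4-\eta_k\Big(c\,b_k+\frac{r_k^2}{16}\Big).
\end{align*}
By \eqref{claim},
\[
\tfrac12h_{k+1}a_{k+1}\le\tfrac12h_ka_{k+1}=8\eta_kR_ka_{k+1}\le\eta_k\Big(c\,b_k+\frac{r_k^2}{32}\Big).
\]
Adding the two estimates yields $V_{k+1}+\eta_kr_k^2/32\le V_k+h_k^4/4$. This completes the induction. Assertions (a) and (b) now follow from \eqref{ind} and Step~1.

\smallskip
\emph{Step 4: convergence of the iterates.}
Put $\beta_j:=(\Gamma/j)^{j/4}$ and let $j\ge\Gamma$. By (b), $\sigma_{j+1}<\os$, so $\sigma_{j+1}=KR_j\sigma_j$. It follows from \eqref{basic} that
\begin{equation}\label{tail}
\|p^j\|\le\sigma_{j+1}/K,\qquad\|x^{j+1}-x^j\|\le\sqrt{\sigma_{j+1}/K}\le\sqrt{\sigma_0/K}\,\beta_{j+1}.
\end{equation}
Moreover, $\beta_{j+1}/\beta_j\le(1+1/j)^{-j/4}\le2^{-1/4}$. Thus $\sum_{j\ge k}\beta_{j+1}\le6\beta_k$ for $k\ge\Gamma$. Since $\sqrt K\ge6$, the sequence $\{x^k\}$ converges and satisfies the bound in (c). Its limit belongs to the closed set $S$ by (a) and (b).
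\end{proof}

The proof explains why a critical multiplier cannot hold the iterates. An iteration that fails to reduce $\sigma_k$ substantially has $r_k$ bounded away from zero once $k$ is large. It then lowers $V_k$ by a fixed multiple of $h_k$. Hence only $O(\sqrt k)$ of the first $k$ iterations can be of this kind.

We next state the local theorem under the SOSC. The norm of $\X$ is scaled so that $\|\nabla^2\Phi(\ox)\|<2$.

\begin{Theorem}\label{thm:local}
Assume that the SOSC holds at $(\ox,\oy)$ for some multiplier $\oy$, and let $y^0\in\Y$ be arbitrary. For every sufficiently large $K$ there are $\Gamma,\hat\sigma>0$ with the following property. Let $0<\sigma_0=\os\le\hat\sigma$, let $x^0\in\Theta$ satisfy $\|x^0-\ox\|<\sqrt{\sigma_0/K}$, and put $\Omega:=\Theta\cap\B_{\sqrt{\sigma_0/K}}(x^0)$. Then Algorithm~{\rm\ref{alg}} satisfies
\begin{equation}\label{localrate}
\|x^k-\ox\|\le\sqrt{\sigma_0}\,(\Gamma/k)^{k/4}\quad\text{for all }k\ge\Gamma.
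\end{equation}
If the subproblems are solved exactly, then the vectors $q^k$ in \eqref{qk} are bounded, $q^k\in\partial g(z^k)$, and
\begin{equation}\label{kktrate}
\dist\big(-\nabla_xL(x^{k+1},q^k),N_\Theta(x^{k+1})\big)+\|\Phi(x^{k+1})-z^k\|=O\big((\Gamma/k)^{k/4}\big).
\end{equation}
If $\bar H\succeq2\mu I$ with $\mu>0$, then \eqref{localrate} also holds for Algorithm~{\rm\ref{alg2}}.
\end{Theorem}

\begin{proof}
Take $c\le1$, $\rho$ and $\epsilon$ from Proposition~\ref{prop:growth}, and put $\Delta:=\|y^0-\oy\|+1$. After decreasing $\epsilon$, the bounds in (A2) hold on $\B_\epsilon(\ox)$ for some $N$. Let $K\ge2^{12}\Delta/c^2$, and take $\alpha$ and $\Gamma$ from Theorem~\ref{thm:main}. Choose $\hat\sigma$ so that
\[
8\rho\hat\sigma\le1,\qquad4\Gamma N^2\hat\sigma\le1,\qquad4\hat\sigma/K\le\epsilon^2.
\]
We have $\ox\in\Omega$, and every $x\in\Omega$ satisfies $\|x-\ox\|^2\le4\sigma_0/K\le\min\{\epsilon^2,\alpha\sigma_0\}$. Theorem~\ref{thm:main} applies with $S=\{\ox\}$ and gives \eqref{localrate}. If $\bar H\succeq2\mu I$, then \eqref{split} shows that (A3) holds near $\ox$ with $c=\min\{1,\mu/2\}$. The same argument then covers Algorithm~\ref{alg2}.

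By \eqref{step2}, $r_k^2/16\le(\Delta+4\alpha)r_k+2h_k^4$, so $\{r_k\}$ is bounded. Also,
\[
q^k=y^k+\sigma_k^{-1}\big(\Phi_k(x^{k+1})-z^k\big)\in\partial g(z^k),\qquad\|q^k-y^k\|\le r_k.
\]
Hence $\{q^k\}$ is bounded. For large $k$, the point $x^{k+1}$ is interior to the ball that defines $\Omega$. With $u^k:=x^{k+1}-x^k$, optimality in \eqref{sub} then gives
\[
-\Big(\nabla_xL(x^k,q^k)+H_ku^k+\frac{4\tau_k}{\sigma_k}u^k\Big)\in N_\Theta(x^{k+1}).
\]
Since $\tau_k/\sigma_k\le r_k$, the first term in \eqref{kktrate} is $O(\|u^k\|)$. The estimate follows from \eqref{tail}.
\end{proof}

In finite dimensions, Theorem~\ref{thm:local} applies to every closed convex $g$, and in particular to nonlinear semidefinite and second-order cone programs. For the modified method, this answers the question in \cite[Section~6]{HS26} of how to dispense with the reduction lemma for CPLQ functions. In contrast to \cite{FS10,HS26,WWH26}, it places no restriction on $y^0$ even for NLPs. Those papers obtain Q-rates when their assumptions hold, whereas \eqref{localrate} is an R-rate.

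\begin{Remark}[equality constraints]
Let $\Theta=\X$ and $g=\delta_{\{0\}}$, and let the SOSC hold. Replacing $\ph$ by $\ph+\rho\|\Phi\|^2$ changes neither the solutions nor the multipliers. By Proposition~\ref{prop:growth} with $z=0$, the new Lagrangian has a coercive Hessian at $(\ox,\oy)$. Convex subproblems therefore suffice under the SOSC alone.
\end{Remark}

For quadratic data the primal starting point is unrestricted as well.

\begin{Corollary}\label{cor:global}
Let $\ph$ and $\Phi$ be continuous polynomials of degree at most two, with $\|\nabla^2\Phi\|\le2$. Assume that $\nabla^2_{xx}L(\ox,\oy)\succeq\mu I$ for some KKT pair $(\ox,\oy)$ and some $\mu>0$. Take $\Omega=\Theta$ and $\os=\infty$. Then, for every $(x^0,y^0)\in\Theta\times\Y$ and all sufficiently large $K$ and $\sigma_0$, both algorithms converge to the global minimizer $\ox$ at the rate \eqref{localrate}.
\end{Corollary}

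\begin{proof}
By \eqref{split}, assumptions (A1)--(A3) hold with $S=\{\ox\}$, $c=\min\{1,\mu/2\}$ and $\rho=N=0$. The conditions \eqref{par} reduce to $\|x^0-\ox\|^2\le\alpha\sigma_0$.
\end{proof}

The feasible set in this corollary need not be convex. The corollary also covers Example~\ref{ex:crit} with the critical initial multiplier $y^0=-1$.

\begin{Example}[pointwise state constraints]
Let $D\subset\R^d$, $d\le3$, be a bounded $C^{1,1}$ domain, and let $f\in C^3(\R)$ be nondecreasing. Put $\X=L^2(D)$ and $\Y=H^2(D)\cap H^1_0(D)$. Let $\Phi(x)\in\Y$ be the solution $\zeta$ of
\[
-\operatorname{div}\nabla\zeta+f(\zeta)=x.
\]
Given $\kappa>0$, $\zeta_d\in L^2(D)$, $\zeta_b\in C(\overline D)$ and a closed convex set $\Theta$ of controls, consider
\[
\mini_{x\in\Theta}\;\tfrac12\|\Phi(x)-\zeta_d\|_{L^2}^2+\tfrac\kappa2\|x\|_{L^2}^2\quad\text{subject to}\quad\Phi(x)\le\zeta_b\ \text{ on }\overline D.
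\]
This is \eqref{comp} with $g$ the indicator of $\{\zeta\in\Y\mid\zeta\le\zeta_b\}$. The space $\Y$ embeds compactly in $C(\overline D)$, and $\Phi$ is of class $C^3$ by the implicit function theorem.

Suppose that $\ox$ has a multiplier in the usual sense, namely a nonnegative Radon measure $\bar m$ supported on the contact set $E:=\{\Phi(\ox)=\zeta_b\}$. Its Riesz representative $\oy\in\Y$ makes $(\ox,\oy)$ a KKT pair. Write $\zeta_u:=\nabla\Phi(\ox)u$, and let $\pi\in L^2(D)$ be the adjoint state. Then
\[
\la\bar Hu,u\ra=\kappa\|u\|_{L^2}^2+\int_D\big(1-\pi f''(\Phi(\ox))\big)\zeta_u^2.
\]
The integral is sequentially weakly continuous in $u$, so this is a Legendre form. The second subderivative $\dd^2g(\oz,\oy)(v)$ is nonnegative, and it is finite only if $v\le0$ on $E$ and $\int v\,\dd\bar m=0$. The SOSC therefore holds if $\la\bar Hu,u\ra>0$ for all $u\ne0$ such that
\[
u\in T_\Theta(\ox),\qquad\la\nabla_xL(\ox,\oy),u\ra=0,\qquad\zeta_u\le0\ \text{ on }E,\qquad\int\zeta_u\,\dd\bar m=0.
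\]
This is the type of condition studied in \cite{CRT08}. Under it, Theorem~\ref{thm:local} gives superlinear convergence of the controls in $L^2(D)$, for instance from $y^0=0$. We need no Slater point, no uniqueness or regularity of $\bar m$, and no assumption on the structure of $E$.
\end{Example}

\section{Lower Bounds}\label{sec:lower}

We now show that the rate in Theorem~\ref{thm:main} cannot be improved, and that quadratic growth cannot replace (A1). It suffices to consider equality constraints, so let $\Theta=\X$ and $g=\delta_{\{0\}}$.

\begin{Definition}\label{def:class}
A \emph{linearization method} starts from $(x^0,y^0)=(0,0)$. At iteration $k$ it chooses any $\sigma_k,\nu_k\ge0$ and finds a solution $(s^k,q^k)$ of
\begin{equation}\label{lin}
\begin{cases}
\nabla\ph(x^k)+(H_k+\nu_kI)(s-x^k)+\nabla\Phi(x^k)^*q=0,\\
\Phi(x^k)+\nabla\Phi(x^k)(s-x^k)=\sigma_k(q-y^k).
\end{cases}
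\end{equation}
It then chooses any
\[
x^{k+1}\in\spann\{s^0,\dots,s^k\},\qquad y^{k+1}\in\spann\{q^0,\dots,q^k,\Phi(x^0),\dots,\Phi(x^{k+1})\}.
\]
\end{Definition}

The class contains SQP and sSQP with any parameter rule, and it allows regularization, line searches and extrapolation. Algorithm~\ref{alg} with $\Omega=\X$ and exact subproblem solutions belongs to it, with $\nu_k=4\tau_k/\sigma_k$. All choices may be made with full knowledge of the problem.

Below, $\X=\ell^2$, and $E_k\subset\ell^2$ is the span of the first $k$ unit vectors, with $E_0=\{0\}$.

\begin{Theorem}\label{thm:lower}
For every $k\ge1$ there is a problem with quadratic data that satisfies {\rm(A1)--(A3)} with
\[
\Omega=\X,\quad S=\{\ox\},\quad c=\tfrac12,\quad\mu=1,\quad\rho=N=0,\quad\Delta=2,
\]
and on which every linearization method has
\[
\|x^k-\ox\|\ge\tfrac12(32k)^{-k/4}\|x^0-\ox\|.
\]
There is also a single problem with these constants on which every linearization method has $\|x^k-\ox\|\ge k^{-(1/4+o(1))k}$ as $k\to\infty$. In both cases, $\|x^0-\ox\|>0$ can be prescribed.
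\end{Theorem}

\begin{proof}
Let $\Y=\ell^2$. Take $\oy$ with positive entries such that $\|\oy\|\le1$ and $\inf_jj\,\oy_j>0$. Choose $\ox_1>0$, and define positive numbers $\ox_j$ and $\epsilon_j$ by
\[
\ox_{j+1}^2=\frac{\oy_j}{2(1+\oy_{j+1})}\,\ox_j^2,\qquad\epsilon_j:=\frac{\ox_j^2}{2\ox_{j+1}}.
\]
Then
\begin{equation}\label{ratio}
\frac{\oy_j}4\le\frac{\ox_{j+1}^2}{\ox_j^2}\le\frac12.
\end{equation}
It follows that $\|\ox\|^2\le2\ox_1^2$ and that the numbers $\epsilon_j^2\le\ox_j^2/\oy_j$ are bounded. Put
\[
\ph(x):=\tfrac12\|x\|^2-(1+\oy_1)\ox_1x_1,\qquad\Phi(x):=\big(\tfrac12x_j^2-\epsilon_jx_{j+1}\big)_{j\ge1}.
\]
These are continuous quadratic maps, $\|\nabla^2\Phi\|\le1$, and $\Phi(\ox)=0$. The identity $(1+\oy_{j+1})\ox_{j+1}=\epsilon_j\oy_j$ gives $\nabla_xL(\ox,\oy)=0$. The Hessian of $L(\cdot,\oy)$ is diagonal with entries $1+\oy_j\ge1$. Hence (A1)--(A3) hold with the stated constants.

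We claim that $x^k,y^k\in E_k$ for all $k$. This is true for $k=0$. Assume it for $k$, and let $j\ge k+1$. Coordinate $j+1$ of the first equation in \eqref{lin} and coordinate $j$ of the second read
\[
(1+\nu_k)s_{j+1}-\epsilon_jq_j=0,\qquad-\epsilon_js_{j+1}=\sigma_kq_j.
\]
They force $s_{j+1}=q_j=0$. Thus $s^k\in E_{k+1}$ and $q^k\in E_k$. Since $\Phi(E_{k+1})\subset E_{k+1}$, the claim follows by induction. By \eqref{ratio},
\begin{equation}\label{prod}
\|x^k-\ox\|\ge\ox_{k+1}\ge\frac{\|\ox\|}{\sqrt2}\prod_{j=1}^k\Big(\frac{\oy_j}4\Big)^{1/2}.
\end{equation}

For the first assertion, take $\oy_j=(2k)^{-1/2}$ for $j\le k$ and $\oy_j=1/(2j)$ for $j>k$. The product in \eqref{prod} is then $(32k)^{-k/4}$. For the second, let $\oy$ be the unit vector proportional to $\big(j^{-1/2}/\ln(j+1)\big)_{j\ge1}$. The product is then $(k!)^{-1/4}e^{-O(k\ln\ln k)}$. Finally, $\|\ox\|$ is proportional to the free parameter $\ox_1$.
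\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give the iteration count stated in the introduction. They also show that, under the SOSC alone, no linearization method has R-order greater than one in Hilbert space. The quadratic rates in \cite{UW23,Y25} thus require assumptions beyond the SOSC.

In (A1), a single multiplier certifies growth in all directions. A weaker requirement is quadratic growth of an exact penalty function. For finite-dimensional NLPs satisfying the Mangasarian--Fromovitz condition, Anitescu \cite{A02} proved that quadratic growth suffices for superlinear convergence of a method with quadratically constrained subproblems. There is no such result for linearization methods in Hilbert space.

\begin{Theorem}\label{thm:qg}
For every $\delta>0$ there is a problem with quadratic data and a KKT pair $(\ox,0)$ such that $\|\ox\|\le2\delta$,
\begin{equation}\label{qg}
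\ph(x)+\|\Phi(x)\|\ge\ph(\ox)+\tfrac1{17}\|x-\ox\|^2\quad\text{for all }x\in\B_1(\ox),
\end{equation}
and every linearization method has $\|x^k-\ox\|\ge2^{-k}\delta$ for all $k$. Here we require $(s^k,q^k)$ to be the solution of \eqref{lin} nearest to $(x^k,y^k)$ whenever $\sigma_k\nu_k=0$.
\end{Theorem}

\begin{proof}
Let $\Y$ be the space of square-summable families indexed by $0$ and by the pairs $(i,j)$ with $1\le i\le j$. Put $d_i(x):=2x_{i+1}-x_i$ and
\[
\ph:=0,\qquad\Phi(x)_0:=x_1-\delta,\qquad\Phi(x)_{ij}:=d_i(x)\,x_j.
\]
Since $\|d(x)\|\le3\|x\|$, the map $\Phi$ is continuous and quadratic. The point $\ox$ with $\ox_j=2^{1-j}\delta$ is feasible, and $0$ is a multiplier.

For each $i$ we have $\sum_{j\ge i}d_j(x)^2\le9\sum_{j\ge i}x_j^2$. Therefore
\[
\|\Phi(x)\|^2\ge\frac19\sum_{i\le j}d_i(x)^2d_j(x)^2\ge\frac1{18}\|d(x)\|^4.
\]
The error $e:=x-\ox$ satisfies $2e_{i+1}=d_i(x)+e_i$, so $\|e\|\le2|e_1|+\|d(x)\|$. If $\|e\|\le1$, then $e_1^2\le|e_1|\le\|\Phi(x)\|$, and
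\[
\|e\|^2\le8e_1^2+2\|d(x)\|^2\le(8+2\sqrt{18})\|\Phi(x)\|\le17\|\Phi(x)\|.
\]
This proves \eqref{qg}.

Let $F_k\subset\Y$ be spanned by coordinate $0$ and the coordinates $(i,j)$ with $j\le k$. Then $\Phi(E_k)\subset F_k$. Suppose that $x^k\in E_k$ and $y^k\in F_k$. The operator $H_k$ maps $E_{k+1}$ into itself and vanishes on $E_{k+1}^\perp$. The operator $A:=\nabla\Phi(x^k)$ is given by
\[
(Au)_0=u_1,\qquad(Au)_{ij}=d_i(x^k)u_j+d_i(u)x^k_j.
\]
It maps $E_{k+1}$ into $F_{k+1}$ and $E_{k+1}^\perp$ into $F_{k+1}^\perp$. Hence \eqref{lin} splits into two independent systems. The components $(s',q')$ of $(s^k,q^k)$ in $E_{k+1}^\perp\times F_{k+1}^\perp$ satisfy
\[
\nu_ks'+A^*q'=0,\qquad As'=\sigma_kq'.
\]
Thus $\nu_k\|s'\|^2+\sigma_k\|q'\|^2=0$, which gives $(s',q')=0$ if $\sigma_k\nu_k>0$. If $\sigma_k\nu_k=0$, the same conclusion holds because deleting nonzero components $(s',q')$ would give a nearer solution. By induction, $x^k\in E_k$ and $y^k\in F_k$ for all $k$. Consequently $\|x^k-\ox\|\ge\ox_{k+1}=2^{-k}\delta$.
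\end{proof}

\section{Concluding Remarks}

The existence of one multiplier satisfying the SOSC is enough for a stabilized SQP method to converge superlinearly. The method need not start near that multiplier, and it needs no polyhedral structure, constraint qualification or error bound. In this generality, $(\Gamma/k)^{k/4}$ is the best rate available to linearization methods.

Three questions remain open. The first is whether $K$ can be chosen adaptively, without a bound on $\|y^0-\oy\|$. The second is whether convex subproblems suffice when the SOSC holds only on a critical cone, so that (A3) fails. The third concerns the optimal dependence of $\Gamma$ on $\|y^0-\oy\|$, for which our bound is polynomial but crude.

\begin{thebibliography}{99}\small

\bibitem{A02} M. Anitescu, A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming, \emph{SIAM J. Optim.} 12 (2002), 949--978.

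\bibitem{BS00} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CRT08} E. Casas, J. C. de los Reyes and F. Tr\"oltzsch, Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints, \emph{SIAM J. Optim.} 19 (2008), 616--643.

\bibitem{FS10} D. Fern\'andez and M. Solodov, Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, \emph{Math. Program.} 125 (2010), 47--73.

\bibitem{GKR17} P. E. Gill, V. Kungurtsev and D. P. Robinson, A stabilized SQP method: superlinear convergence, \emph{Math. Program.} 163 (2017), 369--410.

\bibitem{H99} W. W. Hager, Stabilized sequential quadratic programming, \emph{Comput. Optim. Appl.} 12 (1999), 253--273.

\bibitem{HS23} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.

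\bibitem{HS26} N. T. V. Hang and E. Sarabi, Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems, arXiv:2610.13741.

\bibitem{IS11} A. F. Izmailov and M. V. Solodov, On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers, \emph{Math. Program.} 126 (2011), 231--257.

\bibitem{IS12} A. F. Izmailov and M. V. Solodov, Stabilized SQP revisited, \emph{Math. Program.} 133 (2012), 93--120.

\bibitem{IU15} A. F. Izmailov and E. I. Uskov, Attraction of Newton method to critical Lagrange multipliers: fully quadratic case, \emph{Math. Program.} 152 (2015), 33--73.

\bibitem{NY83} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{N04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{NP06} Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108 (2006), 177--205.

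\bibitem{N62} A. B. J. Novikoff, On convergence proofs for perceptrons, in \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962, 615--622.

\bibitem{R74} R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, \emph{SIAM J. Control} 12 (1974), 268--285.

\bibitem{R76} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.

\bibitem{RN22} A. Rodomanov and Y. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, \emph{Math. Program.} 194 (2022), 159--190.

\bibitem{UW23} A. Uihlein and W. Wollner, Stabilized SQP methods in Hilbert spaces, arXiv:2312.14801.

\bibitem{W98} S. J. Wright, Superlinear convergence of a stabilized SQP method to a degenerate solution, \emph{Comput. Optim. Appl.} 11 (1998), 253--275.

\bibitem{WWH26} Y. Wu, Y. Wang and Y. Hu, On primal superlinear convergence of stabilized sequential quadratic programming, arXiv:2611.36313.

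\bibitem{Y22} Y. Yamakawa, Superlinear and quadratic convergence of a stabilized sequential quadratic semidefinite programming method for nonlinear semidefinite programming problems, arXiv:2210.17169.

\bibitem{Y25} Y. Yamakawa, Local convergence analysis of stabilized sequential quadratic programming methods for optimization problems in Banach spaces, arXiv:2503.11998.

\end{thebibliography}

\end{document}
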